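# How Narrow Can the First Layer Be? Convergence and Failure of Gradient Descent on Two-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

#### Abstract

A theorem of Kong (2020) asserts that a two-hidden-layer ReLU network is trained to zero loss once its second hidden layer is wide enough, whatever the width $h_1$ of the first. We show that this is false, and we replace it by a theorem whose condition on $h_1$ is optimal up to logarithms in the worst case. For $n$ unit inputs in $\mathbb R^d$ at mutual distance at least $\Delta$ and bounded labels, gradient flow converges linearly with widths $h_1=\tilde O(nd^2/\Delta)$ and $h_2=\tilde O(n^3dh_1/\Delta^4)$. The earlier requirement on $h_2$ grew as $n^6h_1^{3/2}$. For smooth labels, a first layer of width proportional to $\sqrt n$ is enough. Conversely, on orthonormal inputs with bounded labels, gradient descent with $h_1$ as large as $n/\mathrm{polylog}\,n$ switches off every first-layer neuron on one sample, however wide the second layer is. In polylogarithmic dimension, with well-separated inputs and labels $y$ of any size, the two results locate the worst-case threshold at $h_1=\tilde\Theta(\|y\|^2)$.

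Keywords: Over-parameterization, ReLU, convergence, gradient descent, width lower bounds.

## I. Introduction

Convergence proofs for deep ReLU networks usually make every hidden layer wide. It is natural to ask whether one wide layer is enough. Kong [1] considered two trained hidden layers of widths $h_1\ll h_2$. Theorem 3 of that paper states that, for any $h_1$, the loss satisfies $L(t)\le e^{-\lambda_0t}L(0)$ with probability $1-\delta$ if

$$h_2=\Omega\big(n^{9/2}L(0)^{3/2}h_1^{3/2}\lambda_0^{-6}\delta^{-3}\big),\tag{1}$$

where $\lambda_0>0$ is the least eigenvalue of the expected Gram matrix.

The proof has two gaps. Its Lemma 4 applies Hoeffding's inequality to $h_1h_2$ summands that share only $h_1$ first-layer rows. Its inequality (23) bounds a column norm of the second weight matrix by one, although it is the rows that are normalized. The second gap hides the main difficulty: widening the second layer does not stop the first layer from moving.

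We make two contributions, in the same model and with one learning rate for both layers.

First, we prove convergence under an explicit condition on $h_1$ and a much weaker condition on $h_2$ than (1). We allow the first-layer features to move by a constant fraction of their length, and we use only that they remain separated.

Second, we prove that a condition on $h_1$ is necessary, and that ours has the optimal dependence on the size of the labels. For $h_1\le\log_2n$ a sample may be inactive from the start. The failure we exhibit occurs at polynomial widths and is produced by training itself.

## II. Related Works

**Shallow networks.** Du et al. [2] introduced the minimum-eigenvalue argument. Their width bound was reduced in [3] and, with a coupled initialization, in [4]. We borrow from Ji and Telgarsky [5] the idea of tracking the distance to a reference network. We bound the least kernel eigenvalue by the Taylor-tail argument of Panigrahi et al. [6], in the sharp form due to Song; see the account in [7]. Failures of training on shallow networks, through other mechanisms, appear in [8], [9].

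**Deep networks.** For squared loss and arbitrary separated inputs, Allen-Zhu et al. [10] require width $\tilde\Omega(n^{24}/\Delta^8)$ in every layer. Zou and Gu [11] require $\tilde\Omega(n^8/\Delta^4)$, and we use their trajectory-length estimate. Their parameterization differs from ours. At the usual Gaussian scale of initialization, our theorem needs $h_1=\tilde O(n/\Delta)$ and $h_2=\tilde O(n^3/\Delta^4)$.

Smaller networks are covered in [12], [13] for smooth activations. The closest positive result is that of Nguyen [14], who allows narrow ReLU layers below one wide layer. There the output layer is trained, and the initialization makes it dominate the dynamics. Littwin et al. [15] derive limiting dynamics in which a bottleneck keeps learning at infinite width. We know of no earlier polynomial lower bound on the first-layer width needed for convergence when the second layer is arbitrarily wide.

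## III. Preliminaries

### A. Notations

Let $n,d\ge2$. The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors and form the rows of $X$. With $\sigma(t)=\max(t,0)$, $A\in\mathbb R^{h_1\times d}$ and $B\in\mathbb R^{h_2\times h_1}$, put

$$z_i=\sigma(Ax_i),\quad \Psi_B(z)=\frac{w^\top\sigma(Bz)}{\sqrt{h_2}},\quad u_i=\frac{\Psi_B(z_i)}{\sqrt{h_1}},\quad L=\tfrac12\|u-y\|^2.$$

The signs $w_p$ are uniform and stay fixed, while $W=(A,B)$ is trained. The rows $A_r(0)$ and $B_p(0)$ are uniform on spheres of radii $\alpha\sqrt d$ and $b$, and all these variables are independent. In [1], Gaussian rows are normalized to length at most one. We call the case $\alpha^2=1/d$, $b=1$ *unit rows*. The Gaussian scale is $\alpha=1$, $b=\sqrt{h_1}$.

We write $\hat z=z/\|z\|$ and $\Psi_0=\Psi_{B(0)}$. Unmarked norms are Euclidean for vectors and for $W$, and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change from line to line.

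### B. Problem Definition

Gradient descent with step $\eta$ uses $\sigma'(0)=0$, as in [1]. A *pattern* assigns a value of $\sigma'$ to every pre-activation, with any value in $[0,1]$ allowed at zero. A *gradient flow* is an absolutely continuous curve for which $-\dot W$ lies, almost everywhere, in the convex hull of the back-propagated gradients of all patterns. This set-valued map is locally bounded and has a closed graph, so every limit of gradient descent as $\eta\to0$ is a gradient flow.

At almost every time, each vanishing pre-activation has zero derivative. The chain rule then holds for every pattern (compare [16]). Hence, for some second-layer pattern $(s_{pi})$,

$$-\dot L=\|\dot W\|^2\ge\|\dot B\|_F^2=(y-u)^\top H^B(y-u),\qquad H^B_{ij}=\frac{z_i^\top z_j}{h_1h_2}\sum_ps_{pi}s_{pj}.\tag{2}$$

### C. The Separation Assumption

**Assumption 1.** $\Delta=\min_{i\ne j}\|x_i-x_j\|>0$.

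We set $\lambda=\Delta/\sqrt{\log 2n}$. Nothing is assumed about the labels. To take advantage of smooth labels, we fix any decomposition

$$y_i=\mathbb E_a[\phi(a)\sigma(a^\top x_i)]+\zeta_i,\qquad|\phi|\le\Phi,\tag{3}$$

where $a$ is uniform on the sphere of radius $\sqrt d$. The first term ranges over the class of [17], which contains the affine functions. The choice $\Phi=0$, $\zeta=y$ is always available.

### D. The Minimal Eigenvalue

As in [1], let $H^\infty_{ij}=\mathbb E\langle\nabla_Wu_i,\nabla_Wu_j\rangle$ at initialization, and let $\lambda_0=\lambda_{\min}(H^\infty)$. Its positivity was assumed there.

**Proposition 1.** If $h_1\ge C\log 2n$, then $c\alpha^2\lambda\le\lambda_0\le\alpha^2\Delta+2b^2/h_1$.

For vectors $z,v$ at angle $\theta$, let $K(z,v)=z^\top v\,(\pi-\theta)/(2\pi)$. We write $\mathbf K(A)$ for the matrix with entries $K(z_i,z_j)/h_1$.

## IV. Main Result

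### A. Theorems of Convergence and Failure

**Theorem 2.** Let Assumption 1 hold. For $\delta\in(0,1/2)$, set $\ell=\log(nh_1/\delta)$ and

$$R=\frac{\Phi\sqrt\ell}{\alpha}+\frac1{\alpha\sqrt\lambda}\left[\|\zeta\|+\sqrt{\frac\ell{h_1}}\,(\Phi+\alpha b)\Big(\sqrt n+\frac{\Phi\|X\|}{\alpha^2}\Big)\right].$$

Suppose that

$$h_1\ge C\Big(\ell+\frac{R^2}{\alpha^2}\Big),\qquad h_2\ge\frac{Cn^2h_1}{\lambda^3}\Big(1+\frac{R^2}{b^2}\Big).\tag{4}$$

Then, with probability at least $1-\delta$, every gradient flow satisfies

$$L(t)\le e^{-c\alpha^2\lambda t}L(0)\qquad\text{for all }t\ge0.$$

If also $h_1\ge Cn^2\lambda^{-2}\big(\delta^{-1}+(R^2+b^2)/\alpha^2\big)$, the same holds with $L(t)\le e^{-\lambda_0t}L(0)$.

By Proposition 1, the first rate is already at least $c\lambda_0/\sqrt{\log2n}$ when $h_1\ge b^2/(\alpha^2\Delta)$.

**Corollary 3.** For unit rows, each of the following implies (4).

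(a) For arbitrary labels,
$$h_1\ge C\big(\ell+d^2\|y\|^2/\lambda+\sqrt{nd\ell/\lambda}\big),\qquad h_2\ge Cn^2\big(h_1+h_1d\|y\|^2+n\ell\big)/\lambda^4.$$

(b) For labels with $\Phi\le1$ and $\|\zeta\|\le1$,
$$h_1\ge Cd^2\big(\ell+1/\lambda+\|X\|\sqrt{\ell/\lambda}\big),\qquad h_2\ge Cn^2h_1^2/(d\lambda^3).$$

When $\|y\|^2\asymp n$, part (a) asks for $h_2=\tilde O(n^3dh_1/\Delta^4)$. At the same $h_1$, condition (1) asks for at least $n^6d^6h_1^{3/2}/(\Delta^6\delta^3)$. Since $\|X\|\le\sqrt n$, part (b) gives exact interpolation with $h_1=\tilde O(\sqrt n)$ for well-separated inputs in polylogarithmic dimension.

**Theorem 4.** There is an absolute constant $C_0$ with the following property. Let $h_1\ge2$, $Y>0$ and $\Lambda=\log^{C_0}(nh_1)$. Suppose that

$$\Lambda^{30}\le n\le d,\qquad b^2\le n\alpha^2,\qquad\Lambda^{30}\le h_1\le\frac{Y^2}{\Lambda^{16}n\alpha^4}.$$

Take orthonormal inputs, with labels $y_1=\dots=y_{n-1}=\Lambda^{-8}Y$ and $y_n=-Y$. Then there are $m_0,\eta_0,t_*>0$ such that, for every $h_2\ge m_0$, the following holds with probability at least $1-1/n$. Gradient descent with any step $\eta\le\eta_0$ has

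$$z_n=0\quad\text{and}\quad L\ge Y^2/2$$

at every iteration after $t_*/\eta$. Every limit of these iterations as $\eta\to0$ has $L(t)\ge Y^2/2$ for $t\ge t_*$.

These data have $\Delta=\sqrt2$, and $\lambda_0>0$ by Proposition 1. Three cases are of interest.

1. Take unit rows, $n=d$ and $Y=1$. All assumptions of [1] hold, yet training fails for $\Lambda^{30}\le h_1\le n/\Lambda^{16}$. This disproves Theorem 3 of [1].
2. Take unit rows, $n=d$ and any $Y$. Training fails for $\Lambda^{30}\le h_1\le\|y\|^2/\Lambda^{16}$. When $d$ is polylogarithmic in $h_1$, this matches Corollary 3(a) up to logarithms.
3. Take $b\le\alpha$, with $n$ polylogarithmic in $h_1$ and any $d\ge n$. Training fails at $h_1=\|y\|^2/(\alpha^4\,\mathrm{polylog}\,h_1)$, which matches Theorem 2. So the factor $d^2$ is also necessary in any theorem that covers all row lengths at most one, even for bounded labels.

### B. Steps of Proof

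Lemmas 5–7 lead to Theorem 2, and Lemmas 8 and 9 lead to Theorem 4. Their proofs are in Appendix A.

**Lemma 5.** With probability at least $1-Cn^2e^{-ch_1}$, every $A$ with $\|A-A(0)\|_F\le\alpha\sqrt{h_1}/40$ satisfies, for all $i\ne j$,

$$c\alpha\sqrt{h_1}\le\|z_i\|\le3\alpha\sqrt{h_1},\qquad\|\hat z_i-\hat z_j\|\ge c\Delta,\qquad\lambda_{\min}(\mathbf K(A))\ge c\alpha^2\lambda.$$

The radius does not shrink with $n$ or $\Delta$. Within it, $\mathbf K(A)$ may change by far more than its least eigenvalue.

**Lemma 6.** Fix $C_*\ge3$, and let the constant in (4) be large enough in terms of $C_*$. With probability at least $1-\delta/2$, every $W$ with $\|W-W(0)\|\le C_*R$ satisfies the conclusions of Lemma 5 and, for every pattern,

$$\lambda_{\min}(H^B)\ge\tfrac34\lambda_{\min}(\mathbf K(A))\ge\mu:=c\alpha^2\lambda,\qquad\|F\|^2\le\lambda h_2.$$

Here $F_{pi}=1\{|B_p(0)^\top\hat z_i|\le\|B_p-B_p(0)\|\}$, and $c$ does not depend on $C_*$.

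The matrix $F$ records possible pattern changes. Its norm is small because a neuron is rarely close to switching on two separated features at once.

**Lemma 7.** For a suitable absolute constant $C_*$, with probability at least $1-3\delta/4$, the event of Lemma 6 holds and every gradient flow has length less than $C_*R$.

The proof treats the smooth part of the labels first. A reference point for $B$ alone bounds $\int L\,dt$, and this integral controls the motion of both layers.

**Lemma 8.** Fix $h_1\ge4$, $b$, $M$ and $\varepsilon\in(0,1/2)$. With probability tending to one as $h_2\to\infty$, the following holds. Let $B$ arise from $B(0)$ by any finite sequence of updates

$$B_p\leftarrow B_p+h_2^{-1/2}w_p\sum_j\gamma_j1\{B_p^\top v_j>0\}v_j\qquad(1\le p\le h_2),$$

with nonzero vectors $v_j\ge0$ and total mass $\sum|\gamma_j|\|v_j\|\le M$ over all updates. Then, for every nonzero $z\ge0$,

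$$\Big\|\nabla\Psi_B(z)-\nabla\Psi_0(z)-\sum_j\gamma_jg_j\Big\|\le\varepsilon.$$

Here $g_j=\nabla_zK(z,v_j)$ if the angle between $z$ and $v_j$ is at least $\varepsilon$ (a *far* term). Otherwise (a *near* term), $g_j$ is some vector of norm at most $C\|v_j\|$.

This lemma gives the force that a wide second layer exerts on the features. Near terms need separate treatment because $K$ has a kink at angle zero.

**Lemma 9.** In the setting of Theorem 4, let $h_2$ be large enough. With probability at least $1-1/n$, for all small enough $\eta$, the feature $z_n$ vanishes within $t_*/\eta$ iterations. Neither $t_*$ nor the bound on $\eta$ depends on $h_2$.

The first $n-1$ samples give $\Psi_B$ a positive slope, and the last feature moves down this slope to the origin. It could escape by concentrating on a few coordinates and reversing their slope. A maximum principle rules this out.

### C. Finalizing the Proof

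*Proof of Theorem 2.* By Lemmas 6 and 7, $\lambda_{\min}(H^B)\ge\mu$ at all times. Thus (2) gives $\dot L\le-2\mu L$.

For the last statement, note that $K(\cdot,v)$ is $\|v\|$-Lipschitz. The Poincaré inequality on a product of spheres and Lemma 7 give, respectively,

$$\mathbb E\|\mathbf K(A(0))-\mathbb E\mathbf K(A(0))\|_F^2\le\frac{Cn^2\alpha^4}{h_1},\qquad\|\mathbf K(A(t))-\mathbf K(A(0))\|_F\le\frac{Cn\alpha R}{\sqrt{h_1}}.$$

The proof of Proposition 1 shows that $\|H^\infty-\mathbb E\mathbf K(A(0))\|\le nb^2/h_1$. Under the additional condition, all three deviations are at most $\lambda_0/9$ outside an event of probability $\delta/4$, by Markov's inequality. Lemma 6 then gives $\lambda_{\min}(H^B)\ge\lambda_0/2$. ∎

Corollary 3 follows by substitution. For (a), take $\Phi=0$. For (b), use $n\le d\|X\|^2$ and $R^2\le h_1/d$.

*Proof of Theorem 4.* Once $z_n=0$, the last sample contributes no gradient. The other inputs are orthogonal to $x_n$, so $Ax_n$ never changes again. Lemma 9 therefore gives $u_n=0$ from iteration $t_*/\eta$ on, and this passes to limits. ∎

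## V. Conclusion

A wide second layer cannot compensate for a narrow first layer in this model. The first-layer width must grow linearly with $\|y\|^2$ in the worst case, and linear growth is enough. Several questions remain.

- For unit rows and bounded labels, our bounds on $h_1$ do not match. The lower bound $\tilde\Omega(n)$ uses $d=n$, while the upper bound is $\tilde O(nd^2/\Delta)$.
- We do not claim that the condition on $h_2$, or the dependence on $\Delta$, is optimal.
- Theorem 2, like the theorem of [1], concerns infinitesimal steps. A version with an explicit step size would be useful.

## Appendix A. Omitted Proofs

Write $h=h_1$, $m=h_2$ and $\beta=b/\sqrt h$. We use the following standard facts [18], [19]. They concern a class of sets $Q$ of VC dimension at most $D\ge1$, and the empirical measure $P_m$ of $m$ independent points with law $P$.

**(T1)** With probability $1-e^{-t}$, $\sup_Q|P_m(Q)-P(Q)|\le C\sqrt{(D+t)/m}$.

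**(T2)** With probability $1-1/m$, every $Q$ satisfies $|P_m(Q)-P(Q)|\le C\sqrt{P(Q)D\log m/m}+CD\log m/m$.

**(T3)** For fixed points $\xi_p$ and fixed $a\in\mathbb R^m$, with probability $1-e^{-t}$ over $w$, $\sup_Q|\sum_pw_pa_p1\{\xi_p\in Q\}|\le C\|a\|\sqrt{D+t}$. This is Dudley's bound combined with the bounded-differences inequality.

For $m\ge Ch$, we have $\|B(0)\|\le2\beta\sqrt m$ with probability $1-2e^{-cm}$. On this event, fix $S\subseteq\{1,\dots,h\}$. Apply (T3) to halfspaces of $\mathbb R^S$, with $a=B(0)v$ and $v$ in a $1/2$-net of the unit sphere of $\mathbb R^S$. With probability $1-e^{-t}$, we obtain

$$\|(\nabla\Psi_0(z))_S\|\le C\beta\sqrt{|S|+t}\quad\text{for all }z\text{ supported in }S.\tag{5}$$

### Proof of Proposition 1

The second-layer part of $H^\infty$ is $\mathbb E\mathbf K(A(0))$. The first-layer part is positive semidefinite, with diagonal entries at most $\mathbb E\|\nabla\Psi_0(z_i)\|^2/h\le b^2/h$. The event of Lemma 5 has probability at least $1/2$, which gives the lower bound.

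For the upper bound, take a pair of inputs at distance $\Delta$. Their features are nonnegative, so the angle between them satisfies $\theta\le\frac\pi2\sin\theta$. The quadratic form of $h\mathbf K$ at the difference of the two coordinate vectors equals

$$\tfrac12\|z_i-z_j\|^2+\tfrac\theta\pi z_i^\top z_j\le\tfrac12\|z_i-z_j\|^2+\tfrac12\|z_i\|\|z_i-z_j\|.$$

Its mean is at most $\frac32\alpha^2h\Delta$. Hence $2\lambda_0\le\frac32\alpha^2\Delta+4b^2/h$. ∎

### Proof of Lemma 5

For $i\ne j$, write $x_i=\cos\psi\,p+\sin\psi\,q$ and $x_j=\cos\psi\,p-\sin\psi\,q$. Here $p,q$ are orthonormal, $0<\psi\le\pi/2$ and $2\sin\psi\ge\Delta$.

The projection of $A_r(0)/\alpha$ onto this plane has a uniform direction, independent of its length. Its length is at least one with probability $(1-1/d)^{(d-2)/2}\ge e^{-1/2}$. So each of the two events

$$A_r(0)^\top p\ge\alpha/2,\qquad\pm A_r(0)^\top q\ge\alpha/2$$

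has probability at least $e^{-1/2}/12>1/20$. By the Chernoff and Bernstein inequalities, with the stated probability, each event holds for at least $h/30$ rows for every pair, and $\|A(0)x_i\|\le2\alpha\sqrt h$ for every $i$.

At most $h/100$ rows of $A$ move by more than $\alpha/4$. Thus at least $h/50$ rows satisfy $A_r^\top p\ge\alpha/4$ and $A_r^\top q\ge\alpha/4$. On these rows, $z_{ir}\ge\alpha/4$ and $z_{ir}-z_{jr}\ge\alpha\Delta/8$. The same holds with $i$ and $j$ exchanged, and the norm bounds follow. If $\|z_i\|\le\|z_j\|$, then

$$\|z_i\|\,\|\hat z_i-\hat z_j\|=\Big\|z_i-\frac{\|z_i\|}{\|z_j\|}z_j\Big\|\ge\sqrt{\frac h{50}}\,\frac{\alpha\Delta}8,$$

which proves separation.

For unit vectors with inner product $\rho$,

$$K=\frac\rho4+\frac{\rho\arcsin\rho}{2\pi}=\frac\rho4+\sum_{l\ge1}c_l\rho^{2l},\qquad c_l\ge cl^{-3/2}.$$

All entrywise powers of the Gram matrix of the $\hat z_i$ are positive semidefinite. Its off-diagonal entries lie in $[0,1-c\Delta^2]$. For $l\ge C\log(2n)/\Delta^2$, Gershgorin's theorem shows that the power $2l$ is at least $I/2$. The corresponding coefficients sum to at least $c\lambda$. Restoring the norms of the $z_i$ completes the proof. ∎

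### Proof of Lemma 6

By (4), Lemma 5 applies throughout the ball. Apply (T1) to the rows of $B(0)$ and to intersections of at most four halfspaces. With probability $1-e^{-h}$, the error is at most $\epsilon_0=C\sqrt{h/m}$. Let $\gamma$ be a small absolute constant. By (4), we may assume $n\epsilon_0\le\gamma\lambda$.

Put $\rho=\gamma\lambda/\sqrt n$. At most $(C_*R/(\rho\beta))^2$ rows move by more than $\rho\beta$. The one- and two-dimensional marginals of $B_p(0)/\beta$ have densities bounded by $C$. So the slab $|B_p(0)^\top\hat z_i|\le\rho\beta$ has probability at most $C\rho$. By separation, the intersection of two such slabs has probability at most $C\rho^2/\Delta$. Bounding the row sums of $F^\top F$ gives

$$\frac{\|F\|^2}m\le C\rho+n\Big(\frac{C\rho^2}\Delta+\epsilon_0+\frac{C_*^2R^2}{m\rho^2\beta^2}\Big)\le C\gamma\lambda.$$

Let $s^0_{pi}=1\{B_p(0)^\top z_i>0\}$, with the current features $z_i$. Let $H^0$ be the matrix in (2) formed with $s^0$. By (T1), $\|H^0-\mathbf K(A)\|\le9\alpha^2\gamma\lambda$. Since $|s_{pi}-s^0_{pi}|\le F_{pi}$, every unit vector $v$ satisfies

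$$\sqrt{v^\top H^Bv}\ge\sqrt{v^\top H^0v}-3\alpha\|F\|/\sqrt m.$$

For small $\gamma$, the claims follow from Lemma 5. ∎

### Proof of Lemma 7

Define $v_r=\phi(A_r(0)/\alpha)/(\alpha\sqrt h)$, so that $\|v\|\le\Phi/\alpha$. By Hoeffding's inequality for sub-Gaussian sums and by (5), outside a further event of probability $\delta/4$, the function $\Psi_0$ is $Cb$-Lipschitz and, for all $i$,

$$|u_i(0)|\le C\alpha b\sqrt{\ell/h},\qquad\big|v^\top z_i(0)/\sqrt h-y_i+\zeta_i\big|\le C\Phi\sqrt{\ell/h}.\tag{6}$$

*The reference point.* Let $B_p^*=B_p(0)+2w_pv/\sqrt m$. For the current features and pattern, let

$$u_i^*=(hm)^{-1/2}\sum_pw_ps_{pi}B_p^{*\top}z_i.$$

Suppose that $\|W-W(0)\|\le R_1:=3\Phi\sqrt\ell/\alpha$. Replacing $s$ by $s^0$ changes $u_i^*$ by at most

$$\frac{3\alpha}{\sqrt m}\sum_pF_{pi}\Big(\|B_p-B_p(0)\|+\frac{2\|v\|}{\sqrt m}\Big).$$

Also $|\frac2m\sum_ps^0_{pi}-1|\le2\epsilon_0$. By Lemma 6, $u^*$ is therefore within $C\sqrt\lambda(\alpha R_1+\Phi)$ of the vector with entries $(\Psi_0(z_i)+v^\top z_i)/\sqrt h$. That vector is within $(Cb+\Phi/\alpha)\|X\|R_1/\sqrt h$ of its initial value. With (6), we conclude that

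$$\|u^*-y\|\le E:=C\alpha\sqrt\lambda R.$$

Since $\|y\|\le\|\zeta\|+\Phi\sqrt n$, we also have $\|u(0)-y\|\le\sqrt h\,E$.

*First phase.* This phase lasts while $\|u-y\|>2E$. It is empty if $\Phi=0$. As long as the flow is within distance $R_1$ of $W(0)$, homogeneity of $\sigma$ gives

$$\frac d{dt}\|B-B^*\|_F^2=2\langle y-u,u-u^*\rangle\le-2L.$$

Hence $tL(t)\le\int_0^tL\le I:=2\Phi^2/\alpha^2$. With $t_0=I/L(0)$, we get $t/t_0\le L(0)/L(t)\le h/4$. Cauchy–Schwarz, (2) and integration by parts give

$$\Big(\int_0^t\|\dot W\|\Big)^2\le\log\Big(1+\frac t{t_0}\Big)\int_0^t(s+t_0)(-\dot L)\,ds\le2I\ell<R_1^2.$$

So the flow does not reach distance $R_1$, and the phase ends in finite time with length at most $2R$.

*Second phase.* In the ball of Lemma 6, (2) gives $\|\dot W\|\le-\frac d{dt}\sqrt{2L/\mu}$. The remaining length is at most $2E/\sqrt\mu\le CR$, where $C$ does not depend on $C_*$. If $C_*>C+2$, the flow never leaves the ball. ∎

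### Proof of Lemma 8

Take $\|z\|=1$, and let $\Pi$ be the projection onto $z^\perp$. For $v$ at angle $\theta>0$ from $z$, differentiation gives

$$\nabla_zK(z,v)=\frac{\pi-\theta}{2\pi}v+\frac{\cot\theta}{2\pi}\big(v-(v^\top\hat z)\hat z\big).\tag{7}$$

In this proof, $o(1)$ refers to $m\to\infty$ and is uniform in $z$ and in the updates. Constants in $O(\cdot)$ may depend on $h,b,M$. Let $N$ be the total mass of the near terms.

No row ever moves by more than $M/\sqrt m$. So the indicator $s_{pj}$ used in term $j$ equals $1\{B_p(0)^\top v_j>0\}$ unless $|B_p(0)^\top\hat v_j|\le M/\sqrt m$. Put $t_p=\sqrt m\,B_p(0)^\top z$ and $q_p=\sum_j\gamma_js_{pj}v_j^\top z$. Then $\nabla\Psi_B(z)-\nabla\Psi_0(z)$ equals

$$\sum_j\frac{\gamma_jv_j}m\sum_ps_{pj}1\{B_p^\top z>0\}+\frac1{\sqrt m}\sum_pw_pB_p(0)\big(1\{t_p+w_pq_p>0\}-1\{t_p>0\}\big).\tag{8}$$

By (T1), the first sum is $\sum_j\gamma_j\frac{\pi-\theta_j}{2\pi}v_j+o(1)$, where $\theta_j$ is the angle between $z$ and $v_j$. Only rows with $|t_p|\le M$ contribute to the second sum.

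Let $\xi$ be uniform on the sphere of radius $b$ in $z^\perp$, and let $\varphi$ be the density of $B_p(0)^\top z$ at zero. For every unit $e\perp z$,

$$\varphi\,\mathbb E\sigma(\xi^\top e)=\frac{\Gamma(h/2)}{b\sqrt\pi\,\Gamma(\frac{h-1}2)}\cdot\frac{b\,\Gamma(\frac{h-1}2)}{2\sqrt\pi\,\Gamma(h/2)}=\frac1{2\pi}.\tag{9}$$

Fix $\chi>0$. Partition $z^\perp$ into finitely many polyhedral cones $Q$ of angular diameter at most $\chi$, using a rotation of one fixed partition. Let $\pi_Q=\mathbb P(\xi\in Q)$, and choose $\xi_Q\in Q$ of norm $b$. For either sign and every interval $J\subseteq[-2M,2M]$, (T2) gives

$$m^{-1/2}\#\{p:w_p=\pm1,\ t_p\in J,\ \Pi B_p(0)\in Q\}=\tfrac12\varphi|J|\pi_Q+o(1).\tag{10}$$

Indeed, these sets have bounded VC dimension and probability $O(m^{-1/2})$.

Define $q(\xi)=\sum_{j\text{ far}}\gamma_j1\{\xi^\top v_j>0\}v_j^\top z$. Let $N_Q$ be the mass of the far terms whose hyperplane $(\Pi v_j)^\perp$ comes within angle $\chi$ of $Q$. Then $\sum_Q\pi_QN_Q=O(\chi)$. Far terms satisfy $\|\Pi\hat v_j\|\ge\sin\varepsilon$. So, for large $m$, every row counted in (10) has $|q_p-q(\xi_Q)|\le N+N_Q$.

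Replace $q_p$ by $q(\xi_Q)$ in (8). For each cone and sign, this affects only rows with $t_p$ in an interval of length $2(N+N_Q)$. By (9) and (10), the change in any unit direction $e$ is at most

$$2\varphi\sum_Q\pi_Q(N+N_Q)\big(|\xi_Q^\top e|+O(\chi)\big)+o(1)\le CN+O(\chi)+o(1).$$

After the replacement, (10) evaluates the second sum in (8) as

$$\varphi\sum_Q\pi_Qq(\xi_Q)\xi_Q+o(1)=\varphi\,\mathbb E[q(\xi)\xi]+O(\chi)+o(1).$$

By (9), $\varphi\,\mathbb E[q(\xi)\xi]=\sum_{j\text{ far}}\gamma_j\frac{\cot\theta_j}{2\pi}\Pi v_j$. Compare with (7), take $\chi$ small and then $m$ large. Finally, distribute the error $CN$ among the near terms in proportion to their mass. ∎

### Proof of Lemma 9

**Normalization.** The substitution $(A,B,y,\eta)\mapsto(A/\alpha,B/\alpha,y/\alpha^2,\eta\alpha^2)$ preserves the iteration. So we may assume $\alpha=1$, $b^2\le n$ and $Y\ge\Lambda^8\sqrt{nh}$. By rotation, the inputs are coordinate vectors. Set

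$$\ell=\log(nh),\quad\omega=\Lambda^{-8},\quad\kappa=(\omega(n-1))^{-1/2},\quad T=\Lambda^3,\quad\bar\eta=\frac{\eta Y}{\kappa\sqrt h}.$$

Then $\kappa^2\le2\Lambda^{-22}$ and $\kappa b\le\kappa\sqrt n\le2\Lambda^4$. The constants $c,C$ below do not depend on $C_0$. Taking $C_0$ large makes $\ell$ large and makes $\Lambda$ exceed any fixed power of $\ell$.

Each iteration advances a clock $\tau$ by $\bar\eta$. Put $\gamma_i=\kappa\bar\eta(y_i-u_i)/Y$. The update of $B$ is that of Lemma 8, with terms $(\gamma_i,z_i)$. A zero coordinate of $z_i$ stays zero, and a positive one is updated by

$$z_{ir}\leftarrow\sigma\big(z_{ir}+\gamma_i\partial_r\Psi_B(z_i)\big).$$

We call $\gamma_i\nabla\Psi_B(z_i)/\bar\eta$, restricted to the support of $z_i$, the *velocity* of $z_i$. Here $o(1)$ refers to $\varepsilon,\eta\to0$, uniformly in $m$ and in the iteration. We fix $\varepsilon$ and $\eta_0$ small, and then take $m$ large.

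**Initialization.** With probability at least $1-1/(2n)$, (5) holds for all nonempty $S$ with $t=C|S|\ell$, and so do the following statements.

- All entries of $A(0)$ are at most $C\sqrt\ell$ in absolute value.
- For every $r$, the average of $z_{ir}(0)$ over $i<n$ is within $1/\Lambda$ of $(2\pi)^{-1/2}$.
- For $i\ne j$, $\|z_i(0)\|^2/h$ is within $1/\Lambda$ of $1/2$. Its part on the support of $z_j(0)$ is within $1/\Lambda$ of $1/4$.
- The empirical distribution function of $(A_{rn}(0))_r$ is uniformly within $1/\Lambda$ of the standard normal one.

The first two follow from concentration on the sphere, and the third from Bernstein's inequality. The fourth follows from (T1) and the $O(1/d)$ normal approximation of a spherical coordinate.

We prove by induction that, while $\tau\le T$ and $z_n\ne0$,

$$\|z_i(\tau)-z_i(0)\|_\infty\le\ell\Lambda^{-4}\tau\ \ (i<n),\qquad\|z_n\|_\infty\le\Lambda^5,\qquad|u_i|\le\frac{|y_i|}{100}\ \ (i\le n).\tag{11}$$

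Supports only shrink. So (11) implies that features of two different samples, taken at any two times, have cosine at most $0.72$. Terms coming from other samples are therefore far, with $0\le\cot\theta\le1.04$.

We record two consequences of (7) for a term $(\gamma_j,v_j)$ evaluated at $z$.

**(P1)** Whether the term is far or near, $g_j$ is $av_j$ with $0\le a\le1/2$, plus a vector of norm at most $Cv_j^\top\hat z$.

**(P2)** For a far term, $\hat v_{jr}\le\hat z_r$ implies $g_{jr}\le v_{jr}/2$, and $\hat v_{jr}\ge\hat z_r$ implies $g_{jr}\ge0$. The first implication uses $(1-\cos\theta)\cot\theta\le\theta$.

**Step 1: the outputs.** The total mass of past terms is at most

$$C\sqrt h\,(T/\kappa+\kappa T\Lambda^5)\le M:=C\sqrt{nh}/\Lambda.$$

We use Lemma 8 with this $M$. We have $|\Psi_B(z)-\Psi_0(z)|\le M\|z\|$ and, by (5), $|\Psi_0(z)|\le M\|z\|$. The first two bounds in (11) then give $|u_i|\le C\sqrt{nh}/\Lambda$ for $i<n$, and $|u_n|\le C\Lambda^4\sqrt{nh}$. So they imply the third bound at the same iteration. It remains to extend the first two by one iteration.

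**Step 2: the first $n-1$ features.** Fix $i<n$ and write $z=z_i$. Its velocity has norm at most $C\omega\kappa M\le C\Lambda^{-5}\sqrt h$, and $\hat z_r\le C\sqrt{\ell/h}$. By (5) and (7), everything except the sample's own past terms contributes at most

$$C\omega\kappa\sqrt\ell\,(T/\kappa+\kappa T\Lambda^5+b)+o(1)\le C\Lambda^{-4}\sqrt\ell\tag{12}$$

in absolute value to each coordinate of the velocity.

Suppose that the next iteration takes $z_r$ above its permitted range. Then $z_r(\tau)$ is within $o(1)$ of the upper end. For $s<\tau$,

$$\|z(s)\|\big(\hat z_r(s)-\hat z_r(\tau)\big)=z_r(s)-z_r(\tau)+\big(\|z(\tau)\|-\|z(s)\|\big)\hat z_r(\tau)\le-\tfrac12\ell\Lambda^{-4}(\tau-s)+o(1).$$

So all own terms, except those of age $o(1)$, are far and fall under the first case of (P2). Together they add at most $C\omega^2\kappa^2T\sqrt\ell+o(1)$ to the velocity of $z_r$. With (12), this velocity is below $\ell\Lambda^{-4}$, a contradiction.

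At the lower end the inequalities reverse. By the second case of (P2), the own terms add at least $-o(1)$, and we again obtain a contradiction. This extends the first bound in (11).

**Step 3: the velocity of the last feature.** From now on, let $z=z_n$ have support $S$ and velocity $V$. Let $P=\sum\gamma_jv_j$, summed over the past terms of the first $n-1$ samples. By (11),

$$0.39\,\tau/\kappa\le P_r\le0.41\,\tau/\kappa\qquad\text{for all }r.$$

On $S$, Lemma 8 and (7) give

$$V=-p+\nu z+V'+V^0.$$

The part $-p+\nu z$ comes from the other samples, with $-p$ collecting the multiples of the $v_j$. Their cosines with $z$ are at most $C\sqrt{\ell|S|/h}$. Hence, with $\vartheta=\min(1,\sqrt{\ell|S|/h})$,

$$c\tau\le p_r\le C\tau,\qquad0\le\nu\le C\tau\vartheta\frac{\|z\|_1}{\|z\|^2}\le C\tau\vartheta\frac{|S|}{\|z\|_1}.\tag{13}$$

The part $V'$ is a positive combination of the own terms $g_j$, with total coefficient at most $2\kappa^2\tau$. The part $V^0$ comes from $\nabla\Psi_0$ and the error $\varepsilon$. By (P1), (11) and (5),

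$$\|V'\|\le\Lambda^{-16}\tau\sqrt{|S|},\qquad\hat z^\top V'\le\Lambda^{-16}\tau\|\hat z\|_1,\qquad\|V^0\|\le C\Lambda^4\sqrt{\ell|S|/h}.\tag{14}$$

For the terms of the other samples, (7) and $\|\hat z\|_1^2\le|S|$ give

$$\sum_j\gamma_j\sum_{r\in S}g_{jr}\ge\frac14\sum_{r\in S}P_r-\frac{1.04}{2\pi}(P^\top\hat z)\|\hat z\|_1\ge0.02\,\frac{\tau|S|}\kappa,$$

and also $\sum_j\gamma_j\hat z^\top g_j\ge P^\top\hat z/4$. Combining these bounds with (14), we obtain

$$\hat z^\top V\le\|V^0\|\quad\text{for all }\tau,\qquad\sum_{r\in S}V_r\le-c\tau|S|\quad\text{for }\tau\ge1/\Lambda.\tag{15}$$

Each coordinate is truncated at zero at most once, so truncation adds only $o(1)$ to $\|z\|_1$ in total.

Up to time $1/\Lambda$, (13) and (14) show that $z$ moves by at most $C\Lambda^{-2}\sqrt h$. On that interval, $\|z\|_1\asymp h$ and $\nu\le C\tau$. Since $|S|$ is nonincreasing, summing (15) gives

$$|S(\tau)|\le Ch/\tau^2\qquad(\tau\ge1).\tag{16}$$

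If $\|z\|_1$ ever falls below $1$, then (15) keeps it below $2$, and the second bound in (11) persists. In Steps 4 and 5 we may therefore assume that $\|z\|_1\ge1$ so far.

**Step 4: the expansion caused by $\nu$.** Let $G$ be the product of the factors $1+\nu\bar\eta$ over past iterations. We claim that $G\le\ell^C$. By (13) and (15), for $1/\Lambda\le s\le\tau$,

$$\log\frac{G(\tau)}{G(s)}\le C\vartheta(s)\log\frac{\|z(s)\|_1}{\|z(\tau)\|_1}+o(1).\tag{17}$$

Let $\xi=\sum_{s<\tau}s\bar\eta/G(s+\bar\eta)$ and $E_r=\sum_{s<\tau}|V'_r(s)+V^0_r(s)|\bar\eta$. By (14), $\|E\|\le\sqrt h/\Lambda$. So all but $h/\Lambda^2$ coordinates have $E_r\le1$. For these coordinates, dividing the recursion by $G$ gives

$$z_r(0)-C\xi-1\le z_r(\tau)/G(\tau)\le\sigma\big(z_r(0)-c\xi+1\big).$$

Suppose that $|S|>h/\ell^3$. By the fourth initialization event, some surviving coordinate with $E_r\le1$ has $z_r(0)\le C\sqrt{\log\ell}$. The upper inequality gives $\xi\le C\sqrt{\log\ell}$. By the same event and the lower inequality, at least $h\ell^{-C}$ coordinates then have $z_r(\tau)\ge1$. Thus $\|z\|_1\ge h\ell^{-C}$, and (17) gives $G\le\ell^C$.

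Once $|S|\le h/\ell^3$, we have $\vartheta\le1/\ell$. Since $1\le\|z\|_1\le Ch$, (17) allows $G$ to grow by only one more constant factor. A single iteration multiplies $G$ by $1+o(1)$, so the claim also holds at the next iteration.

**Step 5: the maximum principle.** Define

$$\Theta(0)=\ell,\qquad\Theta(\tau+\bar\eta)=(1+\nu\bar\eta)\Theta(\tau)+(\|V^0\|+1)\bar\eta.$$

By Step 4, (14) and (16),

$$\Theta\le\ell^C\big(\ell+T+C\Lambda^4\sqrt\ell\log T\big)\le\Lambda^5.$$

We show inductively that $\|z\|_\infty\le\Theta$. By the first part of (15), $\Theta-\|z\|$ increases by at least $\bar\eta/2$ in each iteration.

Suppose that the next iteration is the first to take some $z_r$ above $\Theta$. Then $z_r(\tau)\ge\Theta(\tau)-o(1)$. For $s<\tau$, put $D=\Theta(\tau)-\Theta(s)\ge0$. Since $1\le z_r(\tau)-D\le\|z(\tau)\|-D$,

$$\hat z_r(s)\le\frac{z_r(\tau)-D+o(1)}{\|z(\tau)\|-D+(\tau-s)/2}\le\hat z_r(\tau)-c'(\tau-s)+o(1),$$

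where $c'>0$ depends only on $h$ and $\Lambda$. As in Step 2, the first case of (P2) applies to all own terms except those of age $o(1)$. Hence $V'_r\le\kappa^2T\Lambda^5+o(1)\le1$, and so

$$V_r\le\nu\Theta+\|V^0\|+1.$$

The coordinate cannot cross $\Theta$. This completes the induction for (11).

**Step 6: extinction.** While $z\ne0$, we have $|S|\ge\frac12(1+\|z\|_1/\Lambda^5)$. By (15), after time $1/\Lambda$ each iteration multiplies $\Lambda^5+\|z\|_1$ by at most $1-c\tau\Lambda^{-5}\bar\eta$, apart from truncation. If $z$ were still nonzero at time $T$, we would have

$$\Lambda^5\le(\Lambda^5+Ch)\,e^{-cT^2/\Lambda^5}+o(1)=(\Lambda^5+Ch)\,e^{-c\Lambda}+o(1),$$

which is false. So $z_n$ vanishes within $T/\bar\eta$ iterations. ∎

## References

[1] Z. Kong. Convergence analysis of training two-hidden-layer partially over-parameterized ReLU networks via gradient descent. International Journal of Information, Control and Computer Sciences, 14(6), 2020.

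[2] S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. arXiv:1810.02054, 2018.

[3] S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.

[4] A. Munteanu, S. Omlor, Z. Song, and D. P. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. arXiv:2206.12802, 2022.

[5] Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.

[6] A. Panigrahi, A. Shetty, and N. Goyal. Effect of activation functions on the training of overparametrized neural nets. ICLR, 2020.

[7] L. Becchetti, M. Russo, and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

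[8] D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. arXiv:2002.04861, 2020.

[9] E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

[10] Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. arXiv:1811.03962, 2018.

[11] D. Zou and Q. Gu. An improved analysis of training over-parameterized deep neural networks. arXiv:1906.04688, 2019.

[12] Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. arXiv:2002.07867, 2020.

[13] S. Bombari, M. H. Amani, and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. arXiv:2205.10217, 2022.

[14] Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.

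[15] E. Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364, 2021.

[16] J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Mathematical Programming, 188, 2021.

[17] A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. NeurIPS, 2008.

[18] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 9, 2005.

[19] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
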